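# Hölder stability of optimal designs in plane free material optimization, with finite element error estimates

Claude

*Autonomous unpublished manuscript*

*Abstract.* Plane free material optimization and the variable thickness sheet problem are studied for one boundary load, a bounded density, and frictionless contact with a nonnegative gap. Under mild conditions on the data, every design whose energy is within $\delta$ of the optimal value is shown to lie within $C\delta^{1/30}$ of the optimal design, in the norm dual to Lipschitz functions. No regularity or biaxiality of the optimal stress is assumed. An algebraic rate of convergence follows for the designs computed by $Q_1/Q_0$ elements on square meshes. Examples show that the exponent cannot exceed $1/2$ and that neither estimate holds in the unweighted $L^1$ norm.

*Keywords*: free material optimization, variable thickness sheet, unilateral contact, quantitative stability, finite elements

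*MSC 2020*: 74P05, 49K40, 65N15, 74M15

## 0. Introduction

Free material optimization, introduced in [2] and [14], looks for the field of elasticity tensors that makes a loaded body stiffest. For one load it reduces to the variable thickness sheet problem [15]. A computation can certify that the stiffness of a design is nearly optimal. The engineer, however, uses the design itself, and needs to know how far it is from the optimal one. The energy is affine in the design, so the usual argument by strong convexity gives no answer.

Petersson and Haslinger [13] and Mach [11] proved that a subsequence of finite element densities converges weakly* to an optimal density. Petersson [12] obtained uniqueness and convergence for nine-node elements when the optimal stress is regular and biaxial. This is restrictive, since the stress is not biaxial in a void or along an unloaded edge. Without the upper bound on the density the problem is related to optimal transport (cf. [4], [5]), and uniqueness in the scalar case is studied in [6]. I know of no published estimate of the error of the elastic design that is free of assumptions on the unknown solution.

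This article gives such an estimate. The body is a plane Lipschitz domain, the boundary conditions change type at finitely many points, and the clamped and contact parts do not touch. The load is a square integrable traction and the gap is Lipschitz and nonnegative. The material does not suffice to fill the domain, and the optimal energy is not zero. Theorem 4.1 then states that
$$\text{distance from the optimal design}\ \le\ C\,(\text{deficit in energy})^{1/30},$$
both for the density and for the elasticity tensor. The distance is measured in the norm dual to Lipschitz functions. For the density it can also be measured in $L^1$, with a weight that is positive wherever the optimal stress is biaxial. Uniqueness is the case of zero deficit. Theorem 5.1 deduces an algebraic rate for the discretization of [11] on square meshes. The exponents are not claimed to be optimal. Volume forces and three-dimensional bodies are not treated.

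The proof starts from the chain rule for plane divergence-free fields, due to Bianchini and Gusev [3] and Gusev and Korobkov [9], who build on [1]. Formally, it turns the difference $\theta s$ of two optimal stresses into a self-equilibrated stress $|\theta|s$, whose virtual work forces $\theta=0$. For nearly optimal designs this fails, because $\theta$ may contain fine stripes of finite amplitude. Section 3 supplies a quantitative substitute. It replaces $|\theta|$ by a variation at a finite scale, which is read off the tree of level curves (cf. [10]) of a stream function. Each component of the stress has its own tree, so the resulting field need not be symmetric. Averaging over all directions restores the symmetry up to a small error.

## 1. Mathematical formulation

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain with boundary $\Gamma$.

**Assumption.** The clamped part $\Gamma_0\neq\emptyset$ and the contact part $\Gamma_c$ (possibly empty) are finite unions of open arcs, and $\overline\Gamma_0\cap\overline\Gamma_c=\emptyset$. The only load is $f\in[L^2(\Gamma_f)]^2$, where $\Gamma_f:=\Gamma\setminus(\overline\Gamma_0\cup\overline\Gamma_c)$. The gap $g$ is a nonnegative Lipschitz function on $\mathbb R^2$.

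Let $\xi$ be a unit vector, the direction of contact, and put
$$V:=\{v\in[H^1(\Omega)]^2: v=0\text{ on }\Gamma_0\},\quad K:=\{v\in V: v\cdot\xi\le g\text{ on }\Gamma_c\},\quad F(v):=\int_{\Gamma_f}f\cdot v .$$
Fix a smooth $v_0\in V$ with $v_0\cdot\xi=1$ on $\Gamma_c$. Let $e(v)$ be the symmetric gradient. Let $\mathbb C$ be a constant symmetric positive definite elasticity tensor, and write $|a|_{\mathbb C}^2:=a:\mathbb Ca$. Define
$$U_{\rm ad}:=\Big\{\varrho\in L^\infty(\Omega): 0\le\varrho\le\bar t,\ \int_\Omega\varrho\le\overline V\Big\},$$
$$\Pi(\varrho,v):=\frac12\int_\Omega\varrho\,|e(v)|_{\mathbb C}^2-F(v),\qquad J(\varrho):=\inf_{v\in K}\Pi(\varrho,v),\qquad \tilde J:=\sup_{U_{\rm ad}}J .$$

**Assumption.** $0<\overline V<\bar t\,|\Omega|$ and $\tilde J\ne0$.

Both assumptions hold throughout Sections 1–5. By Korn's inequality, $\Pi(\varrho_0,\cdot)$ is coercive for $\varrho_0:=\overline V/|\Omega|$. Hence $\Pi$ has a saddle-point $(\tilde\varrho,\tilde u)$ in $U_{\rm ad}\times K$ (cf. [11, Theorem 2.1]). Fix one and put
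$$e:=e(\tilde u),\qquad s:=\mathbb Ce,\qquad\tilde\sigma:=\tilde\varrho s,\qquad \operatorname{def}\varrho:=\tilde J-J(\varrho).$$
For a symmetric matrix $a$, let $\mu(a)$ be the smaller of the moduli of its eigenvalues. The weight $\tilde\mu:=\min\{1,\mu(\tilde\sigma)\}$ is positive exactly where the optimal stress is biaxial.

### 1.1. Free material

Let $\mathbb C=\mathrm{Id}$. The set $\hat U_{\rm ad}$ consists of the measurable fields $E$ of symmetric positive semi-definite elasticity tensors with $\operatorname{tr}E\in U_{\rm ad}$. Put
$$\hat\Pi(E,v):=\frac12\int_\Omega e(v):Ee(v)-F(v),\qquad \operatorname{def}E:=\tilde J-\inf_K\hat\Pi(E,\cdot).$$
Let $P(a):=a\otimes a/|a|^2$, and let $P(0)$ be any fixed tensor of this form. We have $\hat\Pi(E,v)\le\Pi(\operatorname{tr}E,v)$, so $\operatorname{def}E\ge\operatorname{def}\operatorname{tr}E\ge0$. The tensor $\tilde E:=\tilde\varrho P(e)$ satisfies $\tilde Ee=\tilde\sigma$. Thus $\tilde u$ minimizes $\hat\Pi(\tilde E,\cdot)$, and $\tilde E$ is optimal.

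### 1.2. Notation

The distance between designs is measured, componentwise for tensors, by
$$\|X\|_*:=\sup\Big\{\int_\Omega X\zeta:\ |\zeta|\le1,\ \operatorname{Lip}\zeta\le1\Big\}.$$
The symbols $\lesssim$, $O(\cdot)$ and $C$ involve constants that depend only on the data and on the fixed saddle-point. Further, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, $d:=\operatorname{dist}(\cdot,\Gamma)$, and $X_Q$ is the mean of $X$ over $Q$. A standard mollifier of radius $R$ is denoted by $k_R$. The smooth cut-off function $\chi_R$ vanishes for $d\le2R$, equals one for $d\ge4R$, and satisfies $|\nabla^j\chi_R|\lesssim R^{-j}$.

## 2. Properties of nearly optimal designs

If $\varrho$ maximizes $\int_\Omega\varrho a$ over $U_{\rm ad}$ for some $a\in L^1(\Omega)$, the multiplier rule gives $\lambda\ge0$ such that
$$\varrho=\bar t\ \text{ where }a>\lambda,\qquad\varrho=0\ \text{ where }a<\lambda,\qquad\lambda\int_\Omega\varrho=\lambda\overline V.\tag{2.1}$$
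From now on $\lambda$ is the multiplier for $\tilde\varrho$ and $a=|e|^2_{\mathbb C}$.

**Lemma 2.1.** $\lambda>0$.

*Proof.* If $\lambda=0$, then $\tilde\sigma=\bar ts$. So $\tilde u$ solves a homogeneous elliptic system with constant coefficients and is analytic. Since $\tilde J\neq0$, the strain $e$ is not identically zero. Hence $e\ne0$ a.e. and $\tilde\varrho\equiv\bar t$, which contradicts $\overline V<\bar t|\Omega|$. □

The next lemma is an estimate of Meyers' type.

**Lemma 2.2.** *There is $q\in(2,4)$, depending only on $\Omega,\Gamma_0,\Gamma_c,\mathbb C$, with the following property. If $\varrho\in U_{\rm ad}$, $u$ minimizes $\Pi(\varrho,\cdot)$ on $K$, and $B:=(\bar t-\varrho)\mathbb Ce(u)$ is bounded, then $\|u\|_{W^{1,q}}\lesssim1+\|B\|_\infty$. In particular, $\tilde u\in W^{1,q}\subset C(\overline\Omega)$.*

*Proof.* The trace maps $W^{1,4/3}(\Omega)$ into $L^2(\Gamma)$, so $F(v)=\int B':\nabla v$ on $V$ for some $B'\in L^4$. Thus
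$$\bar t\int_\Omega\mathbb Ce(u):e(v-u)\ge\int_\Omega(B+B'):\nabla(v-u)\qquad\text{for }v\in K.$$
The choice $v=0$ bounds $u$ in $V$. Let $D_r$ be a small disc of radius $r$, and let $\chi$ be a cut-off function between $D_r$ and $D_{2r}$. Choose a vector $c$ as follows.

- If $D_{2r}$ meets $\Gamma_0$, then $c:=0$.
- If $D_{2r}$ meets $\Gamma_c$, then $c:=c'-5r\operatorname{Lip}(g)\,\xi$, where $c'$ is the mean of $u$ over an arc of $\Gamma_c$ of length $r$ meeting $D_{2r}$.
- Otherwise $c$ is the mean of $u$ over $\Omega\cap D_{2r}$.

In each case $u-\chi^2(u-c)\in K$ and $\chi(u-c)\in V$. Test with the first function and apply Korn's inequality to the second. The Sobolev–Poincaré inequality then gives
$$\int_{\Omega\cap D_r}|\nabla u|^2\le \frac{C_1}{r^2}\Big(\int_{\Omega\cap D_{Mr}}|\nabla u|\Big)^2+C\int_{\Omega\cap D_{Mr}}\big(1+|B+B'|^2\big),$$
where $C_1$ and $M$ depend only on $\Omega,\Gamma_0,\Gamma_c,\mathbb C$. Extend the integrands by zero. By Gehring's lemma [7, Chap. V], such a reverse Hölder inequality implies $\|\nabla u\|_q\lesssim\|\nabla u\|_2+1+\|B+B'\|_4$ for some $q=q(C_1,M)>2$. For $\tilde u$, the field $B$ is bounded by (2.1). □

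**Lemma 2.3.** *Let $\operatorname{def}\varrho\le\delta$, $0<\delta\le1$, and $\theta:=\varrho-\tilde\varrho$. There are a symmetric field $\sigma\in L^2$ and a finite measure $p\ge0$ on $\overline\Gamma_c$ such that*
$$\int_\Omega\sigma:\nabla v=F(v)-\int v\cdot\xi\,dp\qquad\text{for all continuous }v\in V,\tag{2.2}$$
$$\|\sigma-\varrho s\|_2^2+\int_\Omega|\theta|\,\big||e|_{\mathbb C}^2-\lambda\big|+\int(\tilde u\cdot\xi)_-\,dp\lesssim\delta.\tag{2.3}$$
*For $\varrho=\tilde\varrho$ one can take $\sigma=\tilde\sigma$, with a measure $\tilde p$.*

*Proof.* Let $u$ minimize $\Pi(\varrho+\delta,\cdot)$ on $K$, and put $\sigma:=(\varrho+\delta)\mathbb Ce(u)$. The functional $\mathcal R(v):=\int\sigma:\nabla v-F(v)$ satisfies $\mathcal R(v-u)\ge0$ for $v\in K$. Moreover,
$$\mathcal R(\tilde u-u)+\frac12\int_\Omega(\varrho+\delta)|e-e(u)|^2_{\mathbb C}=\Pi(\varrho+\delta,\tilde u)-\Pi(\varrho+\delta,u)\le\tilde J+C\delta-J(\varrho)\lesssim\delta.$$
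This bounds the first term of (2.3), and it shows that $\mathcal R(v-\tilde u)\ge-C\delta$ on $K$. By (2.1), the second term equals
$$\int_\Omega(\tilde\varrho-\varrho)(|e|_{\mathbb C}^2-\lambda)\le2\big(\tilde J-\Pi(\varrho,\tilde u)\big)\le2\delta.$$

If $v\cdot\xi\le0$ on $\Gamma_c$, then $u+v\in K$, so $\mathcal R(v)\ge0$. Hence $-\mathcal R$ is a positive functional of the trace $v\cdot\xi$, and Riesz' theorem gives (2.2). The choice $v=\tilde u+(g-\tilde u\cdot\xi)v_0\in K$ yields $\int(g-\tilde u\cdot\xi)\,dp\lesssim\delta$. Since $g\ge0$, we have $(\tilde u\cdot\xi)_-\le g-\tilde u\cdot\xi$ on $\overline\Gamma_c$, which bounds the third term. For $\varrho=\tilde\varrho$ the argument applies with $u=\tilde u$ and $\sigma=\tilde\sigma$. □

For small $\ell>0$, let $\mathcal Q_\ell$ be the family of squares $Q\subset\Omega$ of the lattice $\ell\mathbb Z^2$ with $d_Q:=\operatorname{dist}(Q,\Gamma)\ge5\ell$. They cover $\{d>7\ell\}$. Let $3Q$ be the concentric square of side $3\ell$, and put
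$$b_Q:=\|e-e_Q\|_{L^2(3Q)},\qquad\omega(\ell):=(\ell\,|\log\ell|)^{1/2}.$$
The method of translations shows that $e$ varies slowly wherever a nearly optimal design puts material.

**Lemma 2.4.** *If $\operatorname{def}\varrho\le\ell^2$, then for each $X\in H^1(\Omega)$*
$$\sum_{Q\in\mathcal Q_\ell}|X_Q|\,\varrho_Q^{1/2}\,\ell\, b_Q\lesssim\omega(\ell)\,\big(\|X\|_2\|X\|_{H^1}\big)^{1/2}.\tag{2.4}$$

*Proof.* Let $\Phi:=\frac{\bar t}2(|e|^2_{\mathbb C}-\lambda)_+=\frac{\tilde\varrho}2(|e|^2_{\mathbb C}-\lambda)$. Denote translation by $z$, $|z|\le3\ell$, by a superscript. Then
$$\Phi^z\ge\frac\varrho2(|e^z|_{\mathbb C}^2-\lambda)=\Phi-\frac12|\theta|\,\big||e|_{\mathbb C}^2-\lambda\big|+\varrho s:(e^z-e)+\frac\varrho2|e^z-e|^2_{\mathbb C}.$$
Multiply by $\chi:=(d-4\ell)_+$ and integrate over $\Omega$. Moving the translation onto $\chi$ gives $\int\chi(\Phi^z-\Phi)=O(\ell)$. Lemma 2.3 with $\delta=\ell^2$ gives
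$$\int\chi\varrho s:(e^z-e)=-\int(\tilde u^z-\tilde u)\cdot\sigma\nabla\chi+O(\ell)=O(\ell).$$
Hence $\int\chi\varrho|e^z-e|^2\lesssim\ell$. Integrate this in $z$, and use $b_Q\le4\|e-e(x)\|_{L^2(3Q)}$ for $x\in Q$. The result is $\sum d_Q\varrho_Qb_Q^2\lesssim\ell$.

On a Lipschitz domain, $\int_{\{d<t\}}|X|^2\lesssim t\,\||X|^2\|_{W^{1,1}}\lesssim t\|X\|_2\|X\|_{H^1}$. Summation over dyadic layers gives $\sum\ell^2|X_Q|^2/d_Q\lesssim|\log\ell|\,\|X\|_2\|X\|_{H^1}$. The Cauchy–Schwarz inequality completes the proof. □

Lemma 2.4 will be combined with the elementary bound
$$\int_Q\varrho|Y|\lesssim\varrho_Q^{1/2}\,\ell\,\|Y\|_{L^2(Q)}\qquad\text{for }0\le\varrho\lesssim1.\tag{2.5}$$

## 3. Reweighting of level curves

Let $r,\theta$ be integrable functions on an interval $[0,l]$ with $|\theta|\le r$. Then $\int_0^x\theta=\varphi(\int_0^xr)$ for a 1-Lipschitz function $\varphi$ on $[0,\int r]$, which we extend by constants. Define the variation at scale $\varepsilon$ by
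$$\mathcal V_\varepsilon(r,\theta):=\frac1\varepsilon\int_{\mathbb R}|\varphi(y+\varepsilon)-\varphi(y)|\,dy .$$
It does not change when the interval is reversed, and
$$\Big|\int\theta\Big|\le\mathcal V_\varepsilon(r,\theta)\le\int|\theta|,\qquad\mathcal V_\varepsilon(\alpha r,\alpha\theta)=\alpha\mathcal V_{\varepsilon/\alpha}(r,\theta)\quad(\alpha>0).\tag{3.1}$$
When the interval is cut in two, $\mathcal V_\varepsilon$ is additive up to an error of at most $2\varepsilon$.

In this section $D$ is a closed rectangle and $I_1,\dots,I_k\subset\partial D$ are closed segments. The constants depend only on $k$ and on the number $M$ below.

**Lemma 3.1.** *Let $U,G\in C^\infty(D)$, let $G$ be constant on each $I_j$, and let*
$$\int_D|\nabla U\times\nabla G|\le M\varepsilon^2.\tag{3.2}$$
*There are a Lipschitz function $W$ and a Borel function $w:D\to[0,1]$, vanishing on all $I_j$, such that each Lipschitz path $\gamma:[0,l]\to D$ has the following properties.*

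(i) *$(W\circ\gamma)'=(w\circ\gamma)(U\circ\gamma)'$ a.e.*

(ii) *For all $\alpha\in\mathbb R$ and $r,\theta$ as above,*
$$\big|W(\gamma(l))-W(\gamma(0))-\alpha\mathcal V_{\varepsilon/|\alpha|}(r,\theta)\big|\lesssim\varepsilon+N+\sqrt{NL},$$
*where $L:=|\alpha|\int r$ and $N:=\int\big(|(U\circ\gamma)'-\alpha r|+|(G\circ\gamma)'-\alpha\theta|\big)$. For $\alpha=0$ the term with $\mathcal V$ is zero.*

*Proof. Step 1.* Consider $t\in(0,\varepsilon)$ such that all levels in $t+\varepsilon\mathbb Z$ are regular for $U$ and for its restrictions to the sides, and are not attained at corners or at ends of the $I_j$. By Sard's theorem almost every $t$ qualifies. The set $\{U\in t+\varepsilon\mathbb Z\}$ then consists of finitely many disjoint *curves*, each a Jordan curve or a cross-cut. They divide $D$ into *regions*.

Each curve separates $D$. So the graph whose vertices are the regions and whose edges are the curves is a tree. Take as its root the region containing a fixed corner. For a curve $c$ put $G(c):=\min_cG$, and let $o(t):=\sum_c\operatorname{osc}_cG$. The coarea formula and (3.2) give
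$$\frac1\varepsilon\int_0^\varepsilon o(t)\,dt\le M\varepsilon.\tag{3.3}$$

Let $S$ be a region at distance at least two from the root which meets no $I_j$. Let $c,c'$ be the first two edges on the way from $S$ to the root, and put
$$w_t:=\min\{1,|G(c)-G(c')|/\varepsilon\}\quad\text{on }S.$$
Elsewhere put $w_t:=0$. Since $U$ is constant on each curve and the graph is a tree, there is a continuous $W_t$, zero at the fixed corner, such that $W_t-w_tU$ is constant on each region. Let $w$ and $W$ be the means of $w_t$ and $W_t$ over $t\in(0,\varepsilon)$. Property (i) follows by Fubini's theorem.

*Step 2.* For $\alpha=0$, (ii) follows from (i). Otherwise, by reversing the path and by (3.1), we may assume $\alpha=1$. Write $\Delta W$ for the increment along $\gamma$. We first prove
$$|\Delta W-\mathcal V_\varepsilon(r,\theta)|\lesssim\varepsilon+N+NL/\varepsilon.\tag{3.4}$$
We always have $|\Delta W_t|\le L+N$ and $\mathcal V_\varepsilon\le L$, so we may assume $N<\varepsilon$. Put $y:=U\circ\gamma-U(\gamma(0))$. Then
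$$|y(l)-L|\le N,\qquad|G\circ\gamma-G(\gamma(0))-\varphi\circ y|\le N.\tag{3.5}$$
For almost every $t$ the path meets the curves finitely many times, each time with $y'\neq0$. Call $t$ *bad* if $y'<0$ at one of these times. By the area formula, the bad $t$ have measure at most $\int(y')_-\le N$.

*Step 3.* Suppose $t$ is not bad. The path crosses curves $c_1,\dots,c_n$ at values $y_i=y_1+(i-1)\varepsilon$, where $n\le L/\varepsilon+2$. The regions $S_0,\dots,S_n$ which it visits lie between different levels, so they form a simple path in the tree. Let $S_m$ be the one nearest to the root. The first two edges from $S_i$ towards the root are $c_i,c_{i-1}$ if $i\ge m+2$, and $c_{i+1},c_{i+2}$ if $i\le m-2$.

The regions and curves that meet $I_j$ form a subtree. At most three of the $S_i$ lie within distance one of its vertex nearest to the root. For any other $S_i$ in this subtree, both edges $c,c'$ meet $I_j$, and therefore $|G(c)-G(c')|\le\operatorname{osc}_cG+\operatorname{osc}_{c'}G$. Consequently, for all but $3k+3$ indices $i$,
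$$\varepsilon\, w_t|_{S_i}=\min\{\varepsilon,|G(c)-G(c')|\}+O(\operatorname{osc}_cG+\operatorname{osc}_{c'}G).$$
Each pair of consecutive curves occurs here at most once, and all but $O(1)$ pairs occur. Using (3.5) and $|\varphi(y_{i+1})-\varphi(y_i)|\le\varepsilon$, we obtain
$$\Delta W_t=\sum_{i=1}^{n-1}|\varphi(y_i+\varepsilon)-\varphi(y_i)|+O\big(\varepsilon+o(t)+nN\big).$$
The sum differs by $O(\varepsilon)$ from the sum over the whole progression $t-U(\gamma(0))+\varepsilon\mathbb Z$. The latter is at most $L$, and its mean over $t$ is $\mathcal V_\varepsilon(r,\theta)$. Average over $t$ and use (3.3). The bad $t$ contribute $O((L+N)N/\varepsilon)$, and (3.4) follows.

*Step 4.* Cut $[0,l]$ into $j:=\lfloor\sqrt{NL}/\varepsilon\rfloor+1$ parts with equal integrals of $r$, and apply (3.4) to each. The total error is $O(j\varepsilon+N+NL/(j\varepsilon))$, which proves (ii). □

**Lemma 3.2.** *Let $U,G\in[C^\infty(D)]^2$, let $G$ be constant on each $I_j$, and let $a\cdot U$ and $a\cdot G$ satisfy (3.2) for all unit vectors $a$. There are a Lipschitz map $W:D\to\mathbb R^2$ and a Borel field of symmetric matrices $0\le A\le\mathrm{Id}$, vanishing on all $I_j$, such that $(W\circ\gamma)'=(A\circ\gamma)(U\circ\gamma)'$ along each Lipschitz path. Moreover, for all $b\in\mathbb R^2$ and $r,\theta$ as above,*
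$$|W(\gamma(l))-W(\gamma(0))-\kappa b|\lesssim\varepsilon+N+\sqrt{NL}.\tag{3.6}$$
*Here $L:=|b|\int r$, $N:=\int\big(|(U\circ\gamma)'-rb|+|(G\circ\gamma)'-\theta b|\big)$, and $\kappa\in[\,|\int\theta|,\int|\theta|\,]$ depends only on $r,\theta,|b|,\varepsilon$.*

*Proof.* Let $w_a,W_a$ be given by Lemma 3.1 for $a\cdot U$ and $a\cdot G$. They are jointly measurable in $a$ and $x$, because the pairs $(a,t)$ admitted in Step 1 form an open set on which the curves vary continuously. Put
$$W:=\frac1\pi\int_{|a|=1}W_a\,a\,da,\qquad A:=\frac1\pi\int_{|a|=1}w_a\,a\otimes a\,da .$$
Apply (ii) with $\alpha=a\cdot b$. Up to the stated error, the increment of $W$ is
$$\frac1\pi\int_{|a|=1}(a\cdot b)\,\mathcal V_{\varepsilon/|a\cdot b|}(r,\theta)\,a\,da.$$
Reflection of $a$ in the line $\mathbb Rb$ shows that this vector equals $\kappa b$, where
$$\kappa:=\frac1\pi\int_0^{2\pi}\cos^2\vartheta\ \mathcal V_{\varepsilon/(|b||\cos\vartheta|)}(r,\theta)\,d\vartheta.$$
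The bounds on $\kappa$ follow from (3.1). For $b=0$ take $\kappa:=|\int\theta|$. □

## 4. Stability of the optimal design

### 4.1. Reduction to local means

Nečas' inequality (cf. [8]) bounds $\|X-X_Q\|_{L^2(Q)}$ by an absolute constant times the supremum of $\int X\partial_j\phi$ over $j=1,2$ and $\phi\in C_c^\infty(Q)$ with $\|\nabla\phi\|_2\le1$. Let $a_1,a_2$ be the standard basis. If $s_Q$ is invertible, then $z:=\phi\,s_Q^{-1}a_j$ satisfies $s_Q:\nabla z=\partial_j\phi$. For any divergence-free $\sigma\in L^2$ it follows that $\int\varrho\,\partial_j\phi=\int(\varrho s_Q-\sigma):\nabla z$. Hence, for $\varrho\in U_{\rm ad}$,
$$\mu(s_Q)\|\varrho-\varrho_Q\|_{L^2(Q)}\lesssim b_Q+\|Y\|_{L^2(3Q)}\qquad\text{for all }Q\in\mathcal Q_\ell\tag{4.1}$$
with $Y=|\sigma-\varrho s|$. In particular, $\tilde\varrho$ satisfies (4.1) with $Y=0$.

**Lemma 4.1.** *Let $0\le\varrho\le\bar t$, $\Delta\ge\omega(\ell)$ and $\sum_{\mathcal Q_\ell}|Q||\varrho_Q-\tilde\varrho_Q|\lesssim\Delta$. Then:*

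(i) *$\|\varrho-\tilde\varrho\|_*\lesssim\Delta$;*

(ii) *if (4.1) holds with $\|Y\|_2\lesssim\Delta$, then $\int_\Omega\tilde\mu|\varrho-\tilde\varrho|\lesssim\Delta$;*

(iii) *if $\mathbb C=\mathrm{Id}$ and a strain field $e'$ satisfies $\sum\int_Q\varrho|e'-e_Q|\lesssim\Delta$, then $\|\varrho P(e')-\tilde E\|_*\lesssim\Delta$.*

*Proof.* The part of $\Omega$ not covered by the squares has area $O(\ell)$, and a test function $\zeta$ varies by $O(\ell)$ on each square. This gives (i).

For (ii), write $|\varrho-\tilde\varrho|\le|\varrho_Q-\tilde\varrho_Q|+|\varrho-\varrho_Q|+|\tilde\varrho-\tilde\varrho_Q|$. Use $\tilde\mu\le1$ for the first term, and $\tilde\mu\le\tilde\varrho(\mu(s_Q)+|s-s_Q|)$ for the other two. By (2.5) and (4.1), these two contribute at most $C\sum\tilde\varrho_Q^{1/2}\ell(b_Q+\|Y\|_{L^2(3Q)})$. This is $O(\Delta)$ by (2.4) with $X=1$.

For (iii), let $\Psi$ be bounded and Lipschitz. Replacing both $e'$ and $e$ by $e_Q$ shows that $\|\varrho\Psi(e')-\tilde\varrho\Psi(e)\|_*\lesssim\Delta$. Apply this to
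$$\Psi_1(a):=\frac{a\otimes a}{\max\{\lambda,|a|^2\}},\qquad\Psi_2(a):=(1-|a|^2/\lambda)_+.$$
Since $\tilde\varrho\Psi_1(e)=\tilde E$, $\tilde\varrho\Psi_2(e)=0$ and $|P-\Psi_1|\le\Psi_2$, the assertion follows. □

### 4.2. The stability estimate

**Theorem 4.1.** *Let the assumptions of Section 1 hold. Then for all $\varrho\in U_{\rm ad}$*
$$\|\varrho-\tilde\varrho\|_*+\int_\Omega\tilde\mu\,|\varrho-\tilde\varrho|\le C(\operatorname{def}\varrho)^{1/30}.$$
*If $\mathbb C=\mathrm{Id}$, then also $\|E-\tilde E\|_*\le C(\operatorname{def}E)^{1/30}$ for all $E\in\hat U_{\rm ad}$.*

*Proof.* It suffices to obtain the bound $C\delta^{1/30}$ when $\operatorname{def}\varrho\le\delta$ and $\delta>0$ is small. Put
$$\varepsilon:=\delta^{1/4},\qquad\ell:=\delta^{3/14},$$
and choose an integer multiple $R$ of $\ell$ in $[\delta^{1/14},2\delta^{1/14}]$. Take $\theta,\sigma,p,\tilde p$ from Lemma 2.3 and put $r:=\varrho+\tilde\varrho\ge|\theta|$. On $Q\in\mathcal Q_\ell$ define
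$$\mathcal N:=r|e-e_Q|+|\sigma-\varrho s|+|\theta|\,\big||e|_{\mathbb C}-\sqrt\lambda\big|,\qquad\mathcal E_Q:=\frac\varepsilon\ell+\mathcal N_Q+(\mathcal N_Q|s_Q|)^{1/2}.$$
By (2.3), the last two terms of $\mathcal N$ are $O(\sqrt\delta)$ in $L^2$. Moreover,
$$\sigma+\tilde\sigma=rs_Q+O(\mathcal N),\qquad\sigma-\tilde\sigma=\theta s_Q+O(\mathcal N).\tag{4.2}$$

*Step 1 (stream functions).* Choose a finite smooth partition of unity $\{\zeta_j\}$ on $\overline\Omega$, independent of $\delta$, subordinate to the relative interiors of patches $D$ of two kinds. A patch is either a rectangle in $\Omega$ or, in rotated coordinates, a set $\{|x_1|\le c_1,\ 0\le x_2-\psi(x_1)\le c_2\}$ with $\psi$ Lipschitz, which meets $\Gamma$ exactly in its lower side. The bi-Lipschitz map $x\mapsto(x_1,x_2-\psi(x_1))$ takes such a set onto a rectangle and preserves the integral in (3.2).

Fix a patch. Define $\operatorname{Curl}$ by $(\operatorname{Curl}U)n=(\nabla U)n^\perp$, where $\perp$ is the rotation by $\pi/2$. On a slightly larger patch there are $U,G\in[H^1]^2$ with
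$$\operatorname{Curl}U=\sigma+\tilde\sigma,\qquad\operatorname{Curl}G=\sigma-\tilde\sigma.$$
By (2.2), the trace of $G$ is locally constant on $\Gamma_f$. On $\Gamma_c$ the traces have the derivatives $U'=-(p+\tilde p)\xi$ and $G'=-(p-\tilde p)\xi$ with respect to $x_1$. For a unit vector $a$, the vectors $\tilde\sigma a$ and $\varrho sa$ are parallel. Therefore
$$\int_D|\nabla(a\cdot U)\times\nabla(a\cdot G)|=2\int_D|\tilde\sigma a\times(\sigma-\varrho s)a|\lesssim\varepsilon^2.$$

Approximate $U,G$ in $H^1(D)$ by maps $U_\eta,G_\eta$ which are smooth in the flattened variables and whose traces on the lower side are the original traces mollified at scale $\eta$. To obtain them, mollify in $x_1$, subtract the trace, and approximate the remainder by smooth maps vanishing near that side.

For small $\eta$, Lemma 3.2 applies to $U_\eta,G_\eta$. The segments $I_j$ are the arcs of $\Gamma_f\cap D$ shortened by $\eta$ at both ends. It gives $W$, $A$ and the divergence-free field
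$$T:=\operatorname{Curl}W=A\operatorname{Curl}U_\eta,\qquad\|T\|_{L^2(D)}\lesssim1.$$
Below, $o(1)$ refers to $\eta\to0$ with $\delta$ fixed.

*Step 2 (means of $T$).* Let $Q\in\mathcal Q_\ell$ lie in $D$, and let $n$ be a unit vector. Apply (3.6) with $b=s_Qn$ to the chords of $Q$ in the direction $n^\perp$, and integrate over the chords. By (4.2) and the Cauchy–Schwarz inequality,
$$|T_Qn-\kappa_Q(n)s_Qn|\lesssim\mathcal E_Q+o(1),\qquad|\theta_Q|\le\kappa_Q(n)\le|\theta|_Q.\tag{4.3}$$
The number $\kappa_Q(n)$ depends neither on the patch nor on $\eta$.

Let $n_1,n_2$ be orthonormal eigenvectors of $s_Q$, with eigenvalues $|s_1|\ge|s_2|$. If $s_1\ne0$, use (4.3) for $n_1$, for $n_2$ and for the direction of $(s_2/s_1)n_1+n_2$. The matrix $s_Q$ maps the last vector to $s_2(n_1+n_2)$. Taking the scalar product with $n_1-n_2$ gives $|s_2||\kappa_Q(n_1)-\kappa_Q(n_2)|\lesssim\mathcal E_Q+o(1)$. Hence, also when $s_1=0$,
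$$|T_Q-\kappa_Q(n_1)s_Q|\lesssim\mathcal E_Q+o(1).$$

Define the symmetric field $Z:=\kappa_Q(n_1)s_Q$ on the squares with $\frac12\sqrt\lambda\le|e_Q|_{\mathbb C}\le2\sqrt\lambda$, and $Z:=0$ elsewhere in $\Omega$. On the remaining squares $1+|s_Q|\lesssim\big||e_Q|_{\mathbb C}-\sqrt\lambda\big|$, and so $|\theta|_Q(1+|s_Q|)\lesssim\mathcal N_Q$. Thus on all squares
$$|T_Q-Z_Q|\lesssim\mathcal E_Q+o(1),\qquad|Z_Q|\lesssim r_Q,\qquad|\theta_Q|\lesssim Z_Q:e_Q+\mathcal N_Q.\tag{4.4}$$

*Step 3 (test displacement).* Take a smooth partition of unity $\{\psi_i\}$ with supports of diameter at most $R$, bounded overlap, and $|\nabla^j\psi_i|\lesssim R^{-j}$. Choose $x_i\in\overline\Omega\cap\operatorname{supp}\psi_i$. If the support meets $\overline\Gamma_0$, let $x_i\in\overline\Gamma_0$. If it meets $\overline\Gamma_c$, let $x_i$ maximize $\tilde u\cdot\xi$ on $\overline\Gamma_c\cap\operatorname{supp}\psi_i$. Put
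$$v:=\chi_R\,k_R*\tilde u+(1-\chi_R)\sum_i\psi_i\,\tilde u(x_i).$$
Then $v=0$ on $\Gamma_0$ and $v\cdot\xi\ge\tilde u\cdot\xi$ on $\Gamma_c$. The construction reproduces constants, so Morrey's inequality gives
$$|\nabla v(x)|+R|\nabla^2v(x)|\lesssim\Big(R^{-2}\int_{\Omega\cap\{|y-x|<CR\}}|\nabla\tilde u|^q\,dy\Big)^{1/q}.$$
The right-hand side is bounded in $L^q(\Omega)$. For the function $z:=\zeta_jv$ belonging to our patch, it follows that
$$\|z\|_\infty+R\|\nabla z\|_\infty+\|z\|_{H^1}+R\|z\|_{H^2}\lesssim1.\tag{4.5}$$

*Step 4 (work of $T$).* Green's formula gives $\int_DT:\nabla z=\int_{\Gamma\cap D}z\cdot dW$. On $\Gamma_0$ we have $z=0$, and on the segments $I_j$ we have $dW=0$.

Consider the $\eta$-neighbourhood of one of the finitely many ends of arcs. There the variation of $W$ is at most that of $U_\eta$. This is bounded by a constant times the $H^{1/2}$ seminorm of the trace of $U$ on the $2\eta$-neighbourhood, and so it is $o(1)$.

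There remain the shortened arcs of $\Gamma_c$. On each of their subarcs, (3.6) applies with $b=-\xi$, the densities $k_\eta*(p\pm\tilde p)$, and $N=0$. Hence $W\cdot\xi^\perp$ has oscillation $O(\varepsilon)$ on such an arc. After integration by parts, this component contributes $O(\varepsilon/R)$. The other component satisfies $(W\cdot\xi)'=-(A\xi\cdot\xi)\,k_\eta*(p+\tilde p)$. Since $(z\cdot\xi)_-\le(\tilde u\cdot\xi)_-$, it contributes at most $\int(\tilde u\cdot\xi)_-\,d(p+\tilde p)+o(1)$. By (2.3),
$$\int_DT:\nabla z\le C(\varepsilon/R+\delta)+o(1).\tag{4.6}$$

*Step 5 (work of $Z$).* We replace $T$ by $Z$ in (4.6). All squares meeting the support of $z$ lie in $D$ when $\delta$ is small. By (4.5) and the layer inequality in the proof of Lemma 2.4, the layer $\{d\le7\ell\}$ contributes $O((\ell/R)^{1/2})$. Replacing $\nabla z$ by its means on the squares costs $O(\ell/R)$. By (4.4), the remaining error is at most $C\sum|Q|\mathcal E_Qm_Q+o(1)$, where $m_Q:=|(\nabla z)_Q|$.

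Apply (2.4) and (2.5) to $\varrho$ and to $\tilde\varrho$, with $X=\nabla z$. This gives
$$\sum|Q|\mathcal N_Qm_Q\lesssim\sqrt\delta+\omega(\ell)R^{-1/2}.$$
Since $\sum|Q||s_Q|m_Q\lesssim1$, the Cauchy–Schwarz inequality bounds the term with the square root in $\mathcal E_Q$. Let $\eta\to0$ and sum over the patches. As $Z$ is symmetric and is the same for all patches,
$$\int_\Omega Z:e(v)\le C\big(\varepsilon/\ell+\omega(\ell)^{1/2}R^{-1/4}\big).\tag{4.7}$$

Next we replace $e(v)$ by $e$. The field $Z$ is bounded, so the layer $\{d\le7R\}$ costs $O(R^{1/2})$. On $Q'\in\mathcal Q_R$ we have $e(v)=k_R*e$, so that $\|e-e(v)\|_{L^2(Q')}\le2b_{Q'}$. Also $|Z|_{Q'}\lesssim r_{Q'}$. Now (2.4) and (2.5) at the scale $R$ give $\int|Z||e-e(v)|\lesssim\omega(R)$. At the scale $\ell$ they give $\sum|Q|\mathcal N_Q\lesssim\omega(\ell)$. From (4.4) and (4.7) we conclude that
$$\sum_{Q\in\mathcal Q_\ell}|Q||\theta_Q|\lesssim\frac\varepsilon\ell+\frac{\omega(\ell)^{1/2}}{R^{1/4}}+\omega(R)\lesssim\delta^{1/28}|\log\delta|^{1/2}\lesssim\delta^{1/30}.$$
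Lemma 4.1 (i), (ii) proves the estimate for $\varrho$.

*Step 6 (the tensor).* Let $\mathbb C=\mathrm{Id}$, $\operatorname{def}E\le\delta$ and $\varrho:=\operatorname{tr}E$. Then $\operatorname{def}\varrho\le\delta$. By (2.4) and (2.5), Lemma 4.1 (iii) applies with $e'=e$ and gives $\|\varrho P(e)-\tilde E\|_*\lesssim\delta^{1/30}$.

The function $a:=\varrho-\operatorname{tr}(EP(e))$ satisfies $0\le a\le\varrho$ and $|E-\varrho P(e)|^2\le2\varrho a$. Furthermore,
$$\int_\Omega a|e|^2=2\big(\Pi(\varrho,\tilde u)-\hat\Pi(E,\tilde u)\big)\le2\delta,\qquad\lambda a\le a|e|^2+\varrho(\lambda-|e|^2)_+.$$
By (2.1) and (2.3), $\int a\lesssim\delta$. Hence $\|E-\varrho P(e)\|_2\lesssim\sqrt\delta$. □

**Corollary 4.1.** *The optimal density is unique, and so is the optimal tensor when $\mathbb C=\mathrm{Id}$. If $\varrho'$ is optimal for another load $f'$, then $\|\varrho'-\tilde\varrho\|_*\lesssim\|f'-f\|_{L^2(\Gamma_f)}^{1/30}$.*

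*Proof.* Uniqueness is the case of zero deficit. Let $t:=\|f'-f\|_{L^2(\Gamma_f)}\in(0,1]$, and mark by primes the quantities belonging to $f'$. The functional $(F-(1-t)F')/t$ is bounded uniformly in $t$. Korn's inequality and $\tilde J'\le0$ therefore give $J((1-t)\varrho'+t\varrho_0)\ge\tilde J'-Ct$. Interchanging the loads gives $\tilde J'\ge\tilde J-Ct$. Now apply Theorem 4.1 to $(1-t)\varrho'+t\varrho_0$. □

## 5. Galerkin approximation and its rate of convergence

**Assumption.** For a sequence $h\to0+$, the set $\overline\Omega$ is a union of cells of a square mesh of size $h$, and the ends of the arcs of $\Gamma_0$ and $\Gamma_c$ are nodes.

As in [11], $U_{{\rm ad},h}$ consists of the cellwise constant elements of $U_{\rm ad}$. The set $K_h$ consists of the continuous cellwise bilinear $v_h\in V$ with $v_h\cdot\xi\le g$ at the nodes of $\overline\Gamma_c$. Let $(\varrho_h,u_h)$ be any saddle-point of $\Pi$ in $U_{{\rm ad},h}\times K_h$.

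Define $\hat\varrho_h$ on the square of side $h$ centred at a node as the mean of $\varrho_h$ over the cells at that node. Averaging of this kind is a classical remedy for checkerboard pressures in Stokes flow (cf. [8]).

**Theorem 5.1.** *Let the assumptions of Sections 1 and 5 hold, and put $\beta:=(1-2/q)/1000$ with $q$ from Lemma 2.2. Then*
$$\|\varrho_h-\tilde\varrho\|_*+\int_\Omega\tilde\mu\,|\hat\varrho_h-\tilde\varrho|\le Ch^\beta.$$
*If $\mathbb C=\mathrm{Id}$, the reconstructed tensors satisfy $\|\varrho_hP(e(u_h))-\tilde E\|_*\le Ch^\beta$.*

*Proof.* Let $h$ be small. Put $\nu:=1-2/q$, $R:=h^{1/2}$, $\tau:=R^{\nu/2}$ and $\Omega':=\{d>5R\}$.

*Step 1 (upper bound).* The operator $Sv:=v+\chi_R(k_R*v-v)$ preserves traces and is uniformly bounded in $H^1$ and in $W^{1,q}$. For $\varrho\in U_{\rm ad}$ put $\varrho^R:=k_R*(\varrho1_{\Omega'})\in U_{\rm ad}$. Then $\|\varrho^R-\varrho\|_*\lesssim R$, and Jensen's inequality gives
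$$\int_{\Omega'}\varrho|e(Sv)|^2_{\mathbb C}\le\int_\Omega\varrho^R|e(v)|_{\mathbb C}^2.\tag{5.1}$$
Let $v\in K$ with $\|v\|_{W^{1,q}}\lesssim1$, and let $v_h\in K_h$ be the nodal interpolant of $Sv$. Standard interpolation estimates give
$$\|e(v_h)-k_R*e(v)\|_{L^2(\Omega')}\lesssim h/R,\qquad\|v_h\|_{W^{1,q}}\lesssim1,\qquad|F(v_h-v)|\lesssim h^\nu.$$
By Hölder's inequality, the energy of $v_h$ outside $\Omega'$ is $O(R^\nu)$. Hence
$$\Pi(\varrho_h,u_h)\le\Pi(\varrho_h,v_h)\le\Pi(\varrho_h^R,v)+C\tau.\tag{5.2}$$

*Step 2 (lower bound).* Since $\Pi(\varrho_0,u_h)\le\Pi(\varrho_h,0)=0$, the $u_h$ are bounded in $V$. The cell means of $\tilde\varrho^R$ form an element of $U_{{\rm ad},h}$ which differs from $\tilde\varrho^R$ by $O(h/R)$. Use this, (5.1), convexity, and $\|\tilde\sigma\|_{L^2(\Omega\setminus\Omega')}\lesssim\tau$ to obtain
$$\begin{aligned}\Pi(\varrho_h,u_h)&\ge\frac12\int_{\Omega'}\tilde\varrho|e(Su_h)|_{\mathbb C}^2-F(Su_h)-C\tau\\&\ge\tilde J+\int_\Omega\tilde\sigma:e(Su_h-\tilde u)-F(Su_h-\tilde u)-C\tau.\end{aligned}$$
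As $g$ is Lipschitz, $Su_h-Chv_0\in K$. The variational inequality for $\tilde u$ now yields
$$\Pi(\varrho_h,u_h)\ge\tilde J-C\tau.\tag{5.3}$$

*Step 3 (density).* These bounds concern the discrete energy and not $J(\varrho_h)$, so Theorem 4.1 is applied to an auxiliary design. Let $|\zeta|\le1$, $\operatorname{Lip}\zeta\le1$ and $0<t\le1$. Let $(\varrho^t,u^t)$ be a saddle-point of $\Pi(\varrho,v)-t\int\zeta\varrho$ in $U_{\rm ad}\times K$. Then $\varrho^t$ maximizes $J(\varrho)-t\int\zeta\varrho$, so $\operatorname{def}\varrho^t\le2t\overline V$.

As in Step 2, $u^t$ is bounded in $V$. The multiplier $\lambda^t$ in (2.1) for $a=|e(u^t)|^2_{\mathbb C}-2t\zeta$ satisfies $\lambda^t\overline V\le\int\varrho^ta\lesssim1$. So $e(u^t)$ is uniformly bounded where $\varrho^t<\bar t$, and Lemma 2.2 gives $\|u^t\|_{W^{1,q}}\lesssim1$. By (5.2), (5.3) and the saddle-point property,
$$\tilde J-C\tau\le\Pi(\varrho_h^R,u^t)\le J(\varrho^t)+t\int_\Omega\zeta(\varrho_h^R-\varrho^t).$$
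Since $J(\varrho^t)\le\tilde J$, Theorem 4.1 gives $\int\zeta(\tilde\varrho-\varrho_h)\le C(\tau/t+t^{1/30}+R)$. The choice $t=\tau^{30/31}$ yields
$$\|\varrho_h-\tilde\varrho\|_*\lesssim\ell^2,\qquad\ell:=\tau^{1/62}.$$
The same holds for $\hat\varrho_h$, because $\|\hat\varrho_h-\varrho_h\|_*\lesssim h$. Test with the function that equals $\pm\min\{1,\ell^{-3/2}\operatorname{dist}(\cdot,\partial Q)\}$ on each $Q\in\mathcal Q_\ell$, with suitable signs, and vanishes elsewhere. This gives
$$\sum|Q|\big(|(\varrho_h-\tilde\varrho)_Q|+|(\hat\varrho_h-\tilde\varrho)_Q|\big)\lesssim\ell^{1/2}.\tag{5.4}$$
Lemma 4.1 will be used with $\Delta:=\ell^{1/4}=h^{\nu/992}\le h^\beta$.

*Step 4 (tensor).* Take $v=\tilde u$ in Step 1. Minimality of $u_h$, (5.2) and (5.3) give
$$\frac12\int_\Omega\varrho_h|e(u_h-v_h)|^2_{\mathbb C}\le\Pi(\varrho_h,v_h)-\Pi(\varrho_h,u_h)\lesssim\tau.$$
Thus $Y:=1_{\Omega'}\varrho_h|e(u_h)-k_R*e|$ satisfies $\|Y\|_2\lesssim\tau^{1/2}$. Let $Q^+$ be the $3h$-neighbourhood of $Q\in\mathcal Q_\ell$. Then $Q^+\subset\Omega'$ and $\|k_R*e-e_Q\|_{L^2(Q^+)}\le b_Q$. By (2.4), (2.5), (5.4) and $\sum b_Q^2\lesssim1$,
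$$\sum\int_Q\varrho_h|e(u_h)-e_Q|\lesssim\tau^{1/2}+\sum\big(\tilde\varrho_Q^{1/2}+|(\varrho_h-\tilde\varrho)_Q|^{1/2}\big)\ell b_Q\lesssim\Delta.$$
Lemma 4.1 (iii) gives the estimate for the tensors.

*Step 5 (averaged density).* For $\phi\in C_c^\infty(Q)$, let $\phi_h$ be the continuous cellwise bilinear function whose value at a node is the mean of $\phi$ over the two vertical sides of the square of side $h$ centred there. The trace inequality and scaling give $\|\nabla\phi_h\|_2\lesssim\|\nabla\phi\|_2$. Comparing the coefficients of each cell value of $\varrho_h$ shows that
$$\int\hat\varrho_h\,\partial_1\phi=\int\varrho_h\,\partial_1\phi_h.$$
If $s_Q$ is invertible, put $z_h:=\phi_hs_Q^{-1}a_1$. It is supported in $Q^+$, and $u_h\pm z_h\in K_h$. So the last integral equals $\int\varrho_h(s_Q-\mathbb Ce(u_h)):\nabla z_h$. The derivative $\partial_2$ is treated in the same way, using horizontal sides. By Nečas' inequality, $\hat\varrho_h$ satisfies (4.1) with the function $Y$ of Step 4. Lemma 4.1 (ii) completes the proof. □

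## 6. Examples

Let $\mathbb C=\mathrm{Id}$, $\bar t=3$ and $\overline V=\frac32$, and let $\Omega=(0,1)^2$ be clamped along its top side. In the first two examples $\Gamma_c=\emptyset$, and the only load is $(0,-\psi(x_1))$ on the bottom side. Here $\psi=2$ on $(\frac14,\frac34)$ and $\psi=1$ elsewhere. Then $\tilde u=(0,x_2-1)$, $\tilde\varrho=\psi(x_1)$ and $\tilde J=-\overline V/2$.

**Example 6.1.** Take a nonzero $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le\frac12$. For large $k$ put
$$\sigma_k:=\tilde\sigma+\operatorname{cof}\nabla^2(k^{-2}\chi\sin kx_1),\qquad\varrho_k:=\overline V|\sigma_k|/\|\sigma_k\|_1.$$
The stress $\sigma_k$ equilibrates the load, and $\|\sigma_k\|_1=\overline V+O(k^{-2})$. Hence $J(\varrho_k)\ge-\|\sigma_k\|_1^2/(2\overline V)$ and $\operatorname{def}\varrho_k\lesssim k^{-2}$. On the other hand, $\varrho_k=\tilde\varrho-\chi\sin kx_1+O(1/k)$. So $\|\varrho_k-\tilde\varrho\|_*\gtrsim1/k$ and $\|\varrho_k-\tilde\varrho\|_1\gtrsim1$. The exponent in Theorem 4.1 therefore cannot exceed $1/2$, and the weight $\tilde\mu$ cannot be omitted. The best exponent is not determined here.

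**Example 6.2.** Let $1/h\ge5$ be odd. The lines $x_1=\frac14$ and $x_1=\frac34$ cut two columns of cells. A fraction $t\in\{\frac14,\frac34\}$ of each of them lies between the lines. Let $\varrho_h$ equal $1+t^2$ on these two columns and $1$ on the outer ones. On the inner columns, whose number is odd, let it take the values $2+\frac38,2-\frac38,\dots,2+\frac38$.

Since $2t(1-t)=\frac38$, the function $\varrho_h-\psi$ is orthogonal to every hat function of $x_1$. Hence $(\varrho_h,\tilde u)$ is a discrete saddle-point, and $\|\varrho_h-\tilde\varrho\|_1\to\frac3{16}$. The norm $\|\cdot\|_*$ in Theorem 5.1 thus cannot be replaced by the $L^1$ norm. An earlier example of nonconvergence is given in [12].

**Example 6.3.** Let $f=0$, let $\Gamma_c$ be the bottom side, $\xi=(0,-1)$ and $g=-1$. Then $\tilde u=(0,1-x_2)$, and every $\varrho\in U_{\rm ad}$ that depends only on $x_1$ and has integral $\overline V$ is optimal. The assumption $g\ge0$ therefore cannot be dropped.

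## References

[1] *G. Alberti, S. Bianchini, G. Crippa*: A uniqueness result for the continuity equation in two dimensions. J. Eur. Math. Soc. *16* (2014), 201–234.

[2] *M. P. Bendsøe, J. M. Guedes, R. B. Haber, P. Pedersen, J. E. Taylor*: An analytical model to predict optimal material properties in the context of optimal structural design. J. Appl. Mech. *61* (1994), 930–937.

[3] *S. Bianchini, N. A. Gusev*: Steady nearly incompressible vector fields in 2D: chain rule and renormalization. arXiv:1408.2932.

[4] *K. Bołbotowski, T. Lewiński*: Setting the Free Material Design problem through the methods of optimal mass distribution. arXiv:2004.11084.

[5] *G. Bouchitté, G. Buttazzo*: Characterization of optimal shapes and masses through Monge–Kantorovich equation. J. Eur. Math. Soc. *3* (2001), 139–168.

[6] *M. Feldman, R. J. McCann*: Uniqueness and transport density in Monge's mass transportation problem. Calc. Var. Partial Differential Equations *15* (2002), 81–113.

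[7] *M. Giaquinta*: Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems. Princeton University Press, Princeton, 1983.

[8] *V. Girault, P.-A. Raviart*: Finite Element Methods for Navier–Stokes Equations. Springer, Berlin, 1986.

[9] *N. A. Gusev, M. V. Korobkov*: The Nelson conjecture and chain rule property. arXiv:2411.09338.

[10] *A. S. Kronrod*: On functions of two variables. Uspekhi Mat. Nauk *5* (1950), 24–134. (In Russian.)

[11] *J. Mach*: Finite element analysis of free material optimization problem. Appl. Math. *49* (2004), 285–307.

[12] *J. Petersson*: A finite element analysis of optimal variable thickness sheets. SIAM J. Numer. Anal. *36* (1999), 1759–1778.

[13] *J. Petersson, J. Haslinger*: An approximation theory for optimum sheets in unilateral contact. Quart. Appl. Math. *56* (1998), 309–325.

[14] *U. Ringertz*: On finding the optimal distribution of material properties. Structural Optimization *5* (1993), 265–267.

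[15] *M. P. Rossow, J. E. Taylor*: A finite element method for the optimal design of variable thickness sheets. AIAA J. *11* (1973), 1566–1568.
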